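# Beyond the Worst Case: Learning Curves with Arbitrary Test Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Kalai, Kalai and Montasser showed that a learner which may abstain can learn any VC class under arbitrary covariate shift, with error plus rejection rate $O(\sqrt{\log n/n})$. Their $\Omega(1/\sqrt n)$ lower bound uses new distributions for every sample size $n$, and they left open the case of fixed distributions. We determine how far their guarantees can be improved in that case. Every class falls into one of four combinatorially characterized regimes: exponential, nearly $1/n$, nearly $1/\sqrt n$, or arbitrarily slow. Within the square-root regime, the optimal rate for halfspaces is $o(1/\sqrt n)$ in dimensions two and three, but $o(\sqrt{\log n/n})$ from dimension four on. For every $\alpha\in(0,1)$, some VC class has optimal rate $o(\sqrt{\log^\alpha n/n})$. In each case the little-$o$ is attainable and no specified faster rate is. Against a white-box adversary these distinctions vanish: the original bound is tight, logarithm included, for every VC class in the regime.

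## 1 Introduction

Suppose a classifier is trained on examples from a distribution $P$, labeled by an unknown $f\in C$, and is then used on examples from an unrelated distribution $Q$. For instance, $P$ may describe the patients of one hospital and $Q$ those of another. Goldwasser, Kalai, Kalai and Montasser [2020], henceforth GKKM, showed that learning is possible if the learner sees unlabeled test examples and may *reject* some inputs. With $n$ examples of each kind, their Rejectron algorithm keeps both the error on $Q$ and the rejection rate on $P$ within $O(\sqrt{d\log n/n})$, where $d$ is the VC dimension. They also proved a lower bound of $\Omega(\sqrt{d/n})$.

In that lower bound, $P$ and $Q$ change with $n$. The two hospitals, however, stay the same as data accumulate. GKKM note in their Appendix F that a lower bound with distributions independent of $n$ would be an improvement. So we ask: *how fast can the loss decay when the distributions and the target are held fixed?*

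The distinction matters. GKKM's hard class consists of the subsets of $\mathbb N$ of size $d$, which can be listed as $c_1,c_2,\dots$. Among the first $k$ concepts, keep those that fit the training data, and reject wherever they disagree. Once $k$ passes the index of the target, this rule never errs, and it rejects with probability at most $k/n$. If $k$ grows slowly, the loss is nearly $1/n$. The known hard class is therefore easy when the instance is fixed.

Halfplanes behave differently. Every neighborhood of a halfplane contains a copy of GKKM's construction, so one target can be hard at infinitely many sample sizes. In four dimensions, every neighborhood contains a still harder construction.

### 1.1 Fixed-distribution model and guarantees

The loss is the expected rejection rate on $P$ plus the expected error on the test examples. In the *PQ* setting the test examples come from a fixed $Q$. In the *transductive* setting an adversary chooses them after seeing the training data. Constants may depend on the fixed distributions and target, which the learner does not know. As in GKKM, the domain is countable.

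Theorem 5.3 places every class in one of four regimes. The square-root regime consists of the classes that are countable unions of VC classes but not countable unions of classes of finite star number. Unlabeled test examples are decisive there: without them, convergence is arbitrarily slow. We then find the following exact rates.

| Class | PQ, fixed $P,Q$ | Transductive, fixed $P$ |
|---|---|---|
| Halflines | $1/n$ | $1/n$ |
| Intervals | $\psi(n)/n$ for every $\psi\to\infty$, but not $1/n$ | the same |
| Halfspaces, dimension 2 or 3 | $o(1/\sqrt n)$ | $\sqrt{\log n/n}$ |
| A VC class $C_\alpha$, $0<\alpha<1$ | $o(\sqrt{\log^\alpha n/n})$ | $\sqrt{\log n/n}$ |
| Halfspaces, dimension $\ge4$ | $o(\sqrt{\log n/n})$ | $\sqrt{\log n/n}$ |

An entry $o(R)$ makes two claims. One learner has loss $o(R(n))$ on every fixed instance. Yet for any specified $R'=o(R)$, every learner has a fixed instance on which its loss is not $O(R'(n))$.

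The paper also contains the following.

**Worst-case rates for halfspaces.** In GKKM's original minimax sense, the PQ rate for halfspaces is $\Theta(1/\sqrt n)$ in dimensions two and three, and $\Theta(\sqrt{\log n/n})$ in each higher dimension. The low-dimensional upper bound needs a new algorithm, which rejects at several scales.

**Known distributions.** Read literally, GKKM's question asks for a prior on targets and a pair $P,Q$ that defeat all learners at once. For VC classes this is impossible at rate $c/\sqrt n$. It is possible, for infinitely many $n$, at every rate $o(1/\sqrt n)$.

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 gives the algorithm and states the results. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Related work

**Abstention under arbitrary shift.** Kalai and Kanade [2021a] reduce PQ learning to reliable learning, and Kalai and Kanade [2021b] study a fixed cost for abstaining. Goel et al. [2024] and Klivans et al. [2026] give efficient algorithms and reductions. For a sequential relative of the model, Edelman and Goel [2026] prove a square-root lower bound using paths in a tree, a class we reuse in Theorem 5.8. Blanchard et al. [2026] give tight trade-offs for that model. The bounds in this literature are uniform over a family of distributions. We know of no earlier classification of fixed-distribution rates for either of GKKM's settings.

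**Universal rates.** Antos and Lugosi [1998] proved lower bounds for a fixed distribution, and Bousquet et al. [2021] classified the optimal rates when $P=Q$. Hanneke and Moran [2026] found an optimal rate $o(n^{-1/2})$ in agnostic learning, and our notion of critical rate follows theirs. Both classifications have finitely many rates, whereas PQ learning has a continuum. We take eluder sequences from Hanneke and Xu [2024]. Star structures govern universal active learning [Hanneke et al., 2024]. Countable decompositions of a class appear in Benedek and Itai [1988], and Balcan et al. [2010] use them for little-$o$ improvements in active learning.

**Selective classification.** Rejecting wherever consistent concepts disagree is classical [see El-Yaniv and Wiener, 2010]. The star number is due to Hanneke and Yang [2015], and Hanneke [2016] uses it to bound the mass of the disagreement region. Our transductive lower bound adapts the coupon-collector arguments for consistent and proper learners of Auer and Ortner [2007] and Bousquet et al. [2020].

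**Geometric set systems.** Halfspaces have $\epsilon$-nets of size $O(1/\epsilon)$ up to dimension three [Matoušek et al., 1990], and need an extra logarithm from dimension four [Pach and Tardos, 2013]. Our four-dimensional example uses dyadic rectangles and their embedding into halfspaces, following Pach and Tardos. The additional work is to defeat learners that may reject an arbitrary set.

## 3 Preliminaries and notation

The domain $X$ is countable. The class $C\subseteq\{0,1\}^X$ is nonempty and *analytic*, meaning that it is a continuous image of a Polish space in the product topology. This covers all Borel classes and all classes with a Borel parametrization. We write $H_d$ for the halfspaces with real coefficients on $X=\mathbb Q^d$. The distributions on $X$ form a Polish space $\Delta$ under total variation distance.

A *star* of size $N$ in a class $D$ consists of points $u_1,\dots,u_N$, labels $y_1,\dots,y_N$ and concepts $c_1,\dots,c_N\in D$ such that $c_i(u_j)\ne y_j$ exactly when $i=j$. The *star number* is the supremum of these sizes. It is at least the VC dimension and is subadditive under unions. A chain of sets has star number at most 2, since $y_i=y_j$ makes $c_i$ and $c_j$ incomparable.

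A class is *σ-star* if it is a countable union of classes of finite star number, and *σ-VC* if it is a countable union of classes of finite VC dimension. An *eluder sequence* is an infinite sequence $u_1,u_2,\dots$ for which there are $f,c_1,c_2,\ldots\in C$ such that $c_i$ agrees with $f$ on $u_1,\dots,u_{i-1}$ but not on $u_i$.

We use five known results.

- **(F1)** For VC dimension $d\geq 1$, Rejectron has expected loss $O(\sqrt{d\log n/n})$ in both settings of Section 4, uniformly over instances [GKKM, Theorems 5.2 and 5.3, with $\delta=1/n$].
- **(F2)** Fix a set family of VC dimension $d$ and draw $m\ge2$ points. With probability $1-\delta$, the true and empirical masses $a,\hat a$ of every set satisfy $a\le2\hat a+\eta$ and $\hat a\le2a+\eta$, where $\eta=O((d\log m+\log(1/\delta))/m)$ [Vapnik, 1998]. In particular, $\epsilon$-nets of size $O_d(\epsilon^{-1}\log(2/\epsilon))$ exist.
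- **(F3)** In the realizable case, run one empirical risk minimizer (ERM) on three independent samples of size $m$ and take the majority vote. Its expected error is $O(d/m)$. For $\delta\le1/2$, its error is $O(d\log(1/\delta)/m)$ with probability $1-\delta$ [Aden-Ali et al., 2024].
- **(F4)** Consider subsets cut by halfspaces from at most $m$ points in $\mathbb R^3$. If each has size at most $k$ and their pairwise symmetric differences have size greater than $\delta$, where $1\le\delta\le\min(k,m)$, then there are $O(mk^2/\delta^3)$ of them [Ezra, 2014, Corollary 4.1; Dutta et al., 2016].
- **(F5)** For $k\ge3$ and $s\ge1$, there is a $k$-regular graph of girth greater than $4s$ on at most $4k^{4s+1}$ vertices [Erdős and Sachs, 1963]. Any such graph has at least $(k-1)^{2s}$ vertices. An $m$-vertex graph of girth greater than $2s$ has at most $m^{1+1/s}+m$ edges [see Bollobás, 1978].

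## 4 Learning with fixed distributions

A learner, possibly randomized, receives $\mathbf x\in X^n$, the labels $f(\mathbf x)$ and test examples $\tilde{\mathbf x}\in X^n$. It outputs $h|_S$, which predicts $h(x)$ on $S$ and rejects elsewhere. Put
$$\mathrm{rej}_P=P(X\setminus S),\qquad \mathrm{err}_Q=Q(S\cap\{h\ne f\}).$$
A sequence in the subscript stands for its empirical distribution.

### 4.1 PQ learning

The learning curve of a learner and the minimax loss of a class $D$ are
$$\ell_n(P,Q,f)=\mathbb E_{\mathbf x\sim P^n,\,\tilde{\mathbf x}\sim Q^n}[\mathrm{rej}_P+\mathrm{err}_Q],\qquad M_n(D)=\inf_{\text{learners}}\ \sup_{P,Q,\,f\in D}\ell_n(P,Q,f).$$

**Definition 4.1.** A *rate* is a positive function $R(n)\to0$. The class $C$ *admits* $R$ if one learner has $\ell_n=O(R(n))$ for every fixed instance $(P,Q,f)$ with $f\in C$. It has *critical rate* $R$ if one learner has $\ell_n=o(R(n))$ for every fixed instance, but $C$ admits no rate $R'=o(R)$.

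We abbreviate $\rho_\alpha(n)=\sqrt{\ln^\alpha(en)/n}$.

### 4.2 Transductive setting

Here a clean test set $\mathbf z\sim P^n$ is drawn, and the adversary may replace it by any sequence:
$$\ell_n^{\rm tr}(P,f)=\mathbb E_{\mathbf x,\mathbf z\sim P^n}\ \sup_{\tilde{\mathbf x}}\ \mathbb E[\mathrm{rej}_{\mathbf z}+\mathrm{err}_{\tilde{\mathbf x}}].$$
The inner expectation is over the learner's coins. Clearly $\ell_n\le\ell_n^{\rm tr}$ for every $Q$. GKKM also require $h$ to be chosen before $\tilde{\mathbf x}$ is seen. Our transductive upper bounds meet this requirement, and our lower bounds do not need it.

### 4.3 Localization

Both losses are lower semicontinuous in $(P,Q,f)$. Indeed, they are built by countable sums and suprema from nonnegative continuous terms, each involving finitely many values of $f$. This allows a uniform-boundedness argument in the style of Banach and Steinhaus. The removal of small open sets below is a standard device [see Solecki, 1994].

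**Lemma 4.2.** Call some classes *good*, in such a way that subclasses of good classes are good. Suppose $C$ is not a countable union of good classes. Let closed sets $E_1,E_2,\dots\subseteq\Delta^2\times\{0,1\}^X$ cover $\Delta^2\times C$. Then there are $k$, $\gamma\in(0,1)$, $P_0,Q_0\in\Delta$ and a class $D\subseteq C$ that is not good, such that:

- all members of $D$ agree on the support of $P_0$;
- $(P,Q,f)\in E_k$ whenever $f\in D$ and $P,Q$ are within distance $\gamma$ of $P_0,Q_0$.

*Proof.* Write $C=\phi(Z)$ with $Z$ Polish and $\phi$ continuous. Let $W$ be the union of the open sets whose images are countable unions of good classes. Since $Z$ has a countable base, $\phi(W)$ is itself such a union. So $Z'=Z\setminus W$ is closed and nonempty. If an open set $U$ meets $Z'$, then $\phi(U\cap Z')$ is not good, for otherwise $U\subseteq W$.

By Baire's theorem in $\Delta^2\times Z'$, the preimage of some $E_k$ contains a nonempty open box $A\times B\times(U\cap Z')$. Choose a finitely supported $P_0\in A$ and any $Q_0\in B$. Shrink $U$ around a point of $U\cap Z'$ until all members of $\phi(U)$ agree on the support of $P_0$. Take $D=\phi(U\cap Z')$ and $\gamma$ small. ∎

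**Lemma 4.3.** If $C$ admits $R$, then $C$ is a countable union of classes $D$ with $M_n(D)=O(R(n))$. The same holds if all learners are required to ignore the test examples.

*Proof.* Call such classes good, and suppose the conclusion fails. Apply Lemma 4.2 with $E_k=\{\ell_n\le kR(n)\text{ for all }n\}$.

Given samples from arbitrary $P,Q$ with $f\in D$, replace each example independently, with probability $1-\gamma$, by a draw from $P_0$ or $Q_0$ respectively. The labels of draws from $P_0$ are known. Run the learner on the result. Its loss for $(1-\gamma)P_0+\gamma P$ and $(1-\gamma)Q_0+\gamma Q$ is at most $kR(n)$, so its loss for $P,Q$ is at most $kR(n)/\gamma$. Hence $D$ is good, a contradiction. ∎

## 5 Algorithms and guarantees

To reach error $\epsilon$, Rejectron removes up to $1/\epsilon$ regions, at a cost of $O(\log n/n)$ each. The logarithm pays for the number of regions it could have chosen. Our algorithm works from coarse to fine scales and chooses from a short list at each scale.

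A *partial empirical measure* $\mu$ puts mass $1/m$ on each of at most $m$ points, with repetitions allowed. It defines the distance $\mu(c\ne c')$. Call $D$ *$(t,n)$-thin* if the following holds for every such $\mu$ and every $\epsilon\in[n^{-1/2},1]$: each subclass of diameter at most $5\epsilon$ splits into at most $e^t/\epsilon$ parts of diameter at most $\epsilon/48$.

> **Multiscale rejection** (class $D$, parameter $t\ge1$, constants $b,B$)
>
> Choose $J$ with $2^{-J}\in[B\sqrt{t/n},\,2B\sqrt{t/n})$. Fit a consistent $h\in D$ on half of the training data. Set $S=X$ and $V=D$.
>
> For $i=J,\dots,1$, put $\epsilon_i=2^{i-J}$ and use fresh batches of size $n_i=\lfloor n/(20i^2)\rfloor$:
>
> 1. Let $\mu$ be the empirical measure of a test batch, restricted to $S$. Split $V$ into at most $e^t/\epsilon_i$ parts of $\mu$-diameter at most $\epsilon_i/48$. Stop if this is impossible.
> 2. For each part $K$, let $g_K$ be the majority of three ERMs over $K$, fitted on three training batches. Keep $K$ if $g_K$ makes at most $b(t+i)$ mistakes on a fourth batch. Replace $V$ by the union of the kept parts, and stop if it is empty.
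> 3. Let $\hat Q$ be the empirical measure of another test batch. While some kept $K$ has $\hat Q(S\cap\{g_K\ne h\})>\epsilon_i/8$, remove $\{g_K\ne h\}$ from $S$.
>
> On stopping or finishing, return $h|_S$.

**Lemma 5.1 (Thin classes).** If $D$ has VC dimension $d$ and is $(t,n)$-thin with $t\geq 1$, then $M_n(D)=O_d(\sqrt{t/n})$.

For fixed distributions, such bounds can always be improved, and they extend to countable unions.

**Theorem 5.2 (Speed-up).** Let $R$ be a rate with $\sqrt n\,R(n)$ nondecreasing. The following are equivalent:

- (a) $C$ admits $R$.
- (b) $C$ is a countable union of classes $D$ with $M_n(D)=O(R(n))$.
- (c) One learner has $\ell_n=o(R(n))$ on every fixed instance.

**Theorem 5.3 (Four regimes).** Exactly one of the following holds.

1. $C$ has no eluder sequence. Then one learner has $\ell_n^{\rm tr}=O(e^{-cn})$ on every fixed instance, with $c>0$ depending on the instance.
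2. $C$ has an eluder sequence and is σ-star. Then for each $\psi\to\infty$, one learner has $\ell_n^{\rm tr}=O(\psi(n)/n)$ on every fixed instance. Every learner has a fixed instance with $\ell_n\ge1/(3n)$ for infinitely many $n$.
3. $C$ is σ-VC but not σ-star. Then one learner has $\ell_n=o(\sqrt{\log n/n})$ on every fixed instance, and $C$ admits no rate $R=o(1/\sqrt n)$.
4. $C$ is not σ-VC. Then $\ell_n\to0$ is achievable, but $C$ admits no rate.

The learners in regimes 1 and 2 ignore the test examples. In regime 3, no rate is achieved by a learner that ignores them.

The next two theorems show that the gap in regime 3 reflects real differences between classes.

**Theorem 5.4 (Halfspaces).** The class $H_1$ is in regime 2 and admits $1/n$. For $d\in\{2,3\}$, the class $H_d$ has critical rate $1/\sqrt n$, and $M_n(H_d)=\Theta(1/\sqrt n)$. For each $d\ge4$, it has critical rate $\rho_1$, and $M_n(H_d)=\Theta_d(\sqrt{\log n/n})$.

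*Proof sketch.* In three dimensions, (F4) makes halfspaces thin with $t=O(1)$. In four dimensions, halfspaces realize a family of $4^r$ sets on $N=(r+1)2^r$ points, each set containing a $2^{-r}$ fraction of the points. Hide the target's set from $P$, and give every other point mass of order $1/n$. A second-moment bound shows that the sample reveals little about whether any one point is hidden. The learner therefore pays about $2^{-r}$ in errors or about $N/n$ in rejections. At $n\approx r4^r$, both are of order $\sqrt{\log n/n}$. Theorem 5.2 and Lemma 4.3 carry these bounds over to fixed distributions. Full proofs are in Appendices A.4 and B.3.

**Theorem 5.5 (A continuum of rates).** For each $\alpha\in(0,1)$, there is a closed class $C_\alpha$ of finite VC dimension with critical rate $\rho_\alpha$.

A white-box adversary can force the logarithm for all of these classes, and it also prevents the speed-up.

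**Theorem 5.6 (Transductive lower bound).** If $C$ is not σ-star, then every learner has fixed $P$ and $f\in C$ such that
$$\ell_n^{\rm tr}(P,f)\ge\frac16\sqrt{\frac{\ln n}{n}}\qquad\text{for infinitely many }n.$$

By (F1), Rejectron's transductive guarantee therefore has the optimal dependence on $n$ for every VC class in regime 3.

**Intervals.** The factor $\psi$ in regime 2 cannot always be removed. It is needed for GKKM's introductory example.

**Theorem 5.7.** The open intervals with real endpoints, on $X=\mathbb Q$, are in regime 2 and do not admit the rate $1/n$.

**Known distributions.** In the preceding results the hard instance may depend on the learner. The last theorem fixes it in advance.

**Theorem 5.8.**

- (a) For every VC class and every $P,Q$, a learner that knows $P,Q$ achieves $\sup_f\ell_n=o(1/\sqrt n)$.
- (b) There is a class of VC dimension 1 with the following property. For every rate $R=o(1/\sqrt n)$, there are $P$, $Q$, a prior $\nu$ on the class, and infinitely many $n$ at which every learner has $\mathbb E_{f\sim\nu}\,\ell_n\ge R(n)$.

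## 6 Conclusions

Fixing the distributions removes the square-root barrier exactly for the σ-star classes. For every other VC class, GKKM's transductive rate cannot be improved. Their PQ rate can always be improved, but no specified rate below $1/\sqrt n$ is possible, and the exact answer depends on the geometry of the class.

Several questions remain. We have no combinatorial test for which classes in regime 2 admit exactly $1/n$. We have not optimized running time or the dependence on $d$. The speed-up uses the countability of $X$, and we do not know whether it extends to general domains.

## Broader Impact

These results are theoretical. Their constants depend on the instance, so a fast asymptotic rate does not certify a deployed system at any given sample size. A small overall rejection rate may also hide a large one on a small group.

## A Proofs of upper bounds

### A.1 Analysis of multiscale rejection

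*Proof of Lemma 5.1.* Take $b$ and then $B$ sufficiently large in terms of $d$. We may assume $B\sqrt{t/n}\le1/2$, since $M_n\le1$. Then $n$ is large, $1\le J\le\log_2n$, and $n_i\ge n/(40i^2)$. There are enough examples because $\sum_i4n_i\le n/2$.

**Errors.** Let $\mathcal I_i$ be the statement
$$f\in V\quad\text{and}\quad Q(S\cap\{c\ne h\})\le\epsilon_i\ \text{ for all }c\in V.$$
Initially $\mathcal I_J$ holds. Suppose $\mathcal I_i$ holds at the start of round $i$, condition on the past, and write $\epsilon=\epsilon_i$.

*Step 1.* Apply (F2) to the sets $S\cap\{c\ne c'\}$ with $\delta=1/n$. Here $\eta=O_d(\log^3n/n)\le\epsilon/24$. On this event $V$ has $\mu$-diameter at most $4\epsilon+\eta\le5\epsilon$, so the partition exists. Any two concepts in the same part satisfy $Q(S\cap\{c\ne c'\})\le\epsilon/12$.

*Step 2.* Let $K$ be the part containing $f$. By (F3), $P(g_K\ne f)=O_d(i/n_i)$ except with probability $e^{-i}$. Given this, a Chernoff bound shows that $K$ is kept except with probability $e^{-i}$.

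*Step 3.* There are at most $8/\epsilon$ removals, chosen from at most $e^t/\epsilon$ candidates. Hence there are $e^{O(t/\epsilon)}$ possible sets $S'\cap\{g_K\ne h\}$, where $S'$ is the value of $S$ after the round. This collection is determined before $\hat Q$ is drawn. A set of $Q$-mass above $\epsilon/4$ has $\hat Q$-mass at most $\epsilon/8$ with probability at most $e^{-n_i\epsilon/32}$. Moreover,
$$n_i\epsilon^2\ge\frac{B^24^it}{40i^2}\ge\frac{B^2it}{40}.$$
By a union bound, except with probability $e^{-i}$, every kept part ends with $Q(S'\cap\{g_K\ne h\})\le\epsilon/4$.

If $c\in K$ differs from $g_K$ at a point, it differs there from one of three members of $K$. So on the events above, every $c$ in a kept part has
$$Q(S'\cap\{c\ne h\})\le\epsilon/4+3\epsilon/12=\epsilon/2.$$
This is $\mathcal I_{i-1}$, where $\epsilon_0=2^{-J}$. If the first failure occurs in round $i$, the final error is still at most $\epsilon_i$, because $S$ only shrinks. Therefore
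$$\mathbb E\,\mathrm{err}_Q\le\epsilon_0+\sum_{i=1}^J\Bigl(3e^{-i}+\frac1n\Bigr)2^i\epsilon_0=O(\epsilon_0).$$

**Rejections.** At a rejected point, either $h$ errs or some $g_K$ used in a removal errs. By (F2), $\mathbb E\,P(h\ne f)=O_d(\log n/n)$.

In round $i$, put $\tau=8b(t+i)/n_i$. A candidate with $P$-error $\pi>\tau$ is kept with probability at most $e^{-n_i\pi/8}$, and $\pi e^{-n_i\pi/8}\le\tau e^{-t}$. So the kept candidates with error above $\tau$ have expected total error at most $\tau/\epsilon_i$. The other candidates used in removals have total error at most $8\tau/\epsilon_i$. Summing over rounds gives
$$O_d\Bigl(\sum_i\frac{(t+i)i^2}{n2^i\epsilon_0}\Bigr)=O_d\Bigl(\frac{t}{n\epsilon_0}\Bigr)=O_d\bigl(\sqrt{t/n}\bigr).\qquad∎$$

### A.2 Unions and the speed-up

A learner for one piece of a union may reject everything when the target lies in another piece. Resampling the training data controls this at constant cost.

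**Lemma A.1.** $M_{2n}(D_1\cup\dots\cup D_K)\le\sum_{k=1}^K\bigl(17M_n(D_k)+1/n\bigr)$.

*Proof.* Let $L_k$ have worst-case loss at most $a_k$ on $D_k$ with $n$ examples. Choose $N$ uniformly from $\{n,\dots,2n-1\}$, and let $P_N$ be the empirical distribution of $x_1,\dots,x_N$. Call $k$ *alive at $N$* if some member of $D_k$ fits these $N$ examples.

For each alive $k$, run $L_k$ on $n$ labeled draws from $P_N$ and $n$ test draws from $(P_N+Q)/2$. Generate these draws using $2n$ uniform indices in $[N]$, $n$ fair coins and $n$ examples from $Q$. Call the resulting selective classifier $g_k$. Predict a label where all the $g_k$ output that label, and reject elsewhere.

If $f\in D_k$, then $k$ is alive and the expected error on $Q$ is at most $2a_k$.

The unused point $x_{N+1}$ is a fresh draw from $P$. It is rejected only if $g_k(x_{N+1})\ne f(x_{N+1})$ for some alive $k$, where a rejection counts as a disagreement. Fix $k$. The probability that $k$ is alive at $N$ but not at $N+1$ is at most $1/n$.

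Let $g_k'$ be obtained by the same procedure with $N+1$ in place of $N$. If $k$ is alive at $N+1$, apply the guarantee of $L_k$ to a concept that witnesses this. It gives $\mathbb E\,P_{N+1}(g_k'\ne f)\le2a_k$. By exchangeability,
$$\Pr\bigl[k\text{ alive at }N+1,\ g_k'(x_{N+1})\ne f(x_{N+1})\bigr]\le2a_k.$$
With probability $(N/(N+1))^{2n}\ge e^{-2}$, independently of the data, the index $N+1$ is never drawn. Conditioned on this, $g_k'$ has the law of $g_k$. So the corresponding probability for $g_k$ is at most $2e^2a_k$. Sum over $k$ and use $2+2e^2<17$. ∎

*Proof of Theorem 5.2.* Clearly (c) implies (a), and (a) implies (b) by Lemma 4.3. Assume (b). The hypothesis on $R$ gives $R(m)\le\sqrt{n/m}\,R(n)$ for $m\le n$, and in particular $R(n)\ge R(1)/\sqrt n$.

By Lemma A.1, $C$ is an increasing union of classes $C_K$, each with a learner $L_K$ of worst-case loss at most $A_KR(m)$ for all $m$. Let $K(b)$ be the largest $K\le b$ with $A_K\le b^{1/4}$, or $1$ if there is none. Then $K(b)\to\infty$ as $b\to\infty$.

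We describe the learner for $2n$ examples of each kind, discarding one if the number is odd. Enumerate $X$ and let $X_n$ consist of its first $\lceil n^{1/4}\rceil$ points. On $X_n$, repeat the observed labels and reject unseen points. This causes no errors and expected rejection at most $|X_n|/n=o(R(n))$.

Let $p=P(X\setminus X_n)$ and $q=Q(X\setminus X_n)$. Both tend to $0$. Estimate them by $\hat p,\hat q$ from the first $n$ examples of each kind, and set
$$b=\max\bigl\{1,\lfloor1/(\hat p+\hat q+n^{-1/4})\rfloor\bigr\}\le n^{1/4}.$$
Except with probability $4e^{-2\sqrt n}=o(R(n))$, both estimates are accurate to $n^{-1/4}$. In that case $p,q\le1/b$ and $b\ge\lfloor1/(p+q+3n^{-1/4})\rfloor\to\infty$.

Split the remaining examples of each kind into $m=\lfloor n/b\rfloor$ blocks of size $b$. From each block take the first point outside $X_n$, or the first point if there is none. This yields independent samples from distributions $P',Q'$. For $x\notin X_n$,
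$$P'(x)=P(x)\sum_{j=0}^{b-1}(1-p)^j\ge\frac be\,P(x),$$
and likewise for $Q'$. Run $L_{K(b)}$ on these samples and use its output outside $X_n$. For large $n$ we have $f\in C_{K(b)}$, so the loss there is at most
$$\frac eb\,b^{1/4}R(m)\le e\sqrt2\,b^{-1/4}R(n)=o(R(n)).$$
Finally, $R(n)\le\sqrt3\,R(n')$ for $n'\in\{2n,2n+1\}$. ∎

### A.3 Upper bounds in Theorem 5.3

The *disagreement rule* for $D$ predicts where all consistent members of $D$ agree, and rejects elsewhere. If $f\in D$, it never errs.

*Regime 1.* Apply the rule to $C$. For the analysis, repeatedly choose a point in the support of $P$ where some concept that agrees with $f$ on the earlier choices disagrees with $f$. There is no eluder sequence, so this stops at a finite set $U$. Once the sample contains $U$, nothing in the support of $P$ is rejected. The loss is at most $\sum_{u\in U}(1-P(u))^n$.

*Regime 2.* Suppose $f\in D$ and $D$ has star number $s$. Among $n+1$ examples, those that the rule rejects when trained on the other $n$ form a star. By exchangeability the loss is at most $s/(n+1)$. Write $C$ as an increasing union of classes $C_k$ with finite star numbers $s_k$. Apply the rule to $C_{k(n)}$, where $k(n)\to\infty$ so slowly that $s_{k(n)}=O(\psi(n))$.

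*Regime 3.* Combine (F1) with Theorem 5.2 for $R=\rho_1$.

*Regime 4.* Repeat the observed labels and reject all unseen points. The loss is $\sum_xP(x)(1-P(x))^n\to0$. ∎

### A.4 Upper bounds for halfspaces

The class $H_1$ is a union of two chains, so its star number is at most 4 and it admits $1/n$. The points $1/i$ form an eluder sequence for $f=\mathbf 1[x\le0]$. For $d\ge4$, use (F1) and Theorem 5.2.

For $d\in\{2,3\}$, by Lemma 5.1 and Theorem 5.2 it suffices to prove that $H_3$ is thin with $t=O(1)$. Let $\mu$ put mass $1/m$ on each point $u_i$. By repeating every point equally often, we may assume $\epsilon m\ge96$. Let $V$ have diameter at most $5\epsilon$, and fix $c_0\in V$.

On these finitely many points, each halfspace $c$ is given by the sign of $w_c\cdot(u_i,1)$, with no zero values. Put
$$v_i=\frac{(u_i,1)}{w_{c_0}\cdot(u_i,1)}.$$
These vectors lie in the three-dimensional affine space $\{v:w_{c_0}\cdot v=1\}$. Also $c(u_i)\ne c_0(u_i)$ exactly when $w_c\cdot v_i<0$. The inequalities are strict and there are finitely many sign patterns, so we may perturb the $v_i$ into general position.

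Thus the sets where members of $V$ disagree with $c_0$ are halfspace ranges in $\mathbb R^3$ of size at most $5\epsilon m$. By (F4), a maximal subset of $V$ with pairwise distances above $\epsilon/96$ has $O(1/\epsilon)$ members. Assigning each concept to a nearest member gives parts of diameter at most $\epsilon/48$. ∎

## B Proofs of lower bounds

### B.1 Hiding a set

Let $\mathcal F$ be a family of $k$-subsets of an $N$-set $G$, with every point in the same number of sets. A class $D$ *contains a copy* of $\mathcal F$ if we can identify $G$ with a subset of $X$, choose a further point $x_0$, and label $G\cup\{x_0\}$ by some $y$, so that each $F\in\mathcal F$ has a concept $c_F\in D$ that differs from $y$ there exactly on $F$.

**Lemma B.1.** Suppose $D$ contains a copy of $\mathcal F$, and $\lambda>0$ satisfies
$$\frac{\lambda N}{n}\le\frac kN\le\frac14,\qquad(\lambda k)^2\le\frac n{200}.$$
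Suppose also that $\mathbb E\,e^{\lambda|F\cap F'|}\le1.04$ for every $x\in G$, where $F,F'$ are independent and uniform among the sets containing $x$. Then $M_n(D)\ge\lambda N/(3n)$.

*Proof.* Let $Q$ be uniform on $G$. For $F\subseteq G$, let $P_F$ give mass $\lambda/n$ to each point of $G\setminus F$ and the rest to $x_0$. Draw $F$ uniformly from $\mathcal F$ and use the instance $(P_F,Q,c_F)$. All training labels agree with $y$, and the test sample is independent of $F$.

We use the standard second-moment bound for mixtures. Since $P_\emptyset(x_0)\ge3/4$,
$$\Bigl(\sum_u\frac{P_F(u)P_{F'}(u)}{P_\emptyset(u)}\Bigr)^n=\Bigl(1+\frac\lambda n|F\cap F'|+\frac{(\lambda k/n)^2}{P_\emptyset(x_0)}\Bigr)^n\le e^{\lambda|F\cap F'|+0.01}.$$
So the law of $\mathbf x$ given $x\in F$ has $\chi^2$-divergence at most $1.04e^{0.01}-1<1/16$ from $P_\emptyset^n$. Its total variation distance from $P_\emptyset^n$ is therefore at most $1/8$.

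The unconditional law of $\mathbf x$ is the average of these laws over $x\in G$, so it is also within $1/8$ of $P_\emptyset^n$. Conditioning on $x\notin F$ moves it by at most $k/N\le1/4$. Hence the laws given $x\in F$ and given $x\notin F$ are within $1/2$ of each other.

Let $a_x$ be the probability that the learner outputs $y(x)$ at $x$, given $x\in F$. Let $b_x$ be the probability that it does not output $y(x)$, given $x\notin F$. Then $a_x+b_x\ge1/2$. The first event is an error, which costs $1/N$. The second is an error or a rejection, which costs at least $\lambda/n$. So the point $x$ contributes at least
$$\frac{k}{N^2}\,a_x+\frac34\cdot\frac\lambda n\,b_x\ge\frac{3\lambda}{8n}.$$
Sum over $x\in G$. ∎

### B.2 Lower bounds in Theorem 5.3

**Lemma B.2.** If $D$ has infinite star number, then $M_n(D)\ge0.03/\sqrt n$, and every learner that ignores the test examples has worst-case loss at least $1/8$. If $D$ has infinite VC dimension, then $M_n(D)\ge1/4$.

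*Proof.* A star of size $N+1$ gives a copy of the singletons on $N$ points. Apply Lemma B.1 with $k=1$, $\lambda=1/100$ and $N=\lfloor10\sqrt n\rfloor$.

For the second claim, take a star of size $N=2n+1$ and a uniform index $I$. Let $f=c_I$, let $P$ be uniform on the other star points, and let $Q=(P+\delta_{u_I})/2$. Given the training data, $I$ is uniform on the more than $N/2$ unseen indices. Each of the three possible decisions at an unseen point has expected cost at least $1/(4N)$.

For the last claim, let $P=Q$ be uniform on a shattered set of size $2n$, with uniformly random labels. Each unseen point costs at least half its mass. ∎

If $C$ is not σ-star, then every countable decomposition of $C$ has a piece of infinite star number. By Lemmas 4.3 and B.2, $C$ admits no rate $o(1/\sqrt n)$, and no rate at all without test examples. In the same way, a class that is not σ-VC admits no rate. A class in regime 1 admits $1/n$ and is therefore σ-star. So the four regimes are disjoint and exhaustive.

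It remains to prove the bound in regime 2. Take an eluder sequence $u_i$ with concepts $f,c_i$, and let $Q(u_i)=2^{-i}$. Suppose a learner has $\ell_n\le1/(3n)$ eventually on every fixed instance. Apply Baire's theorem to the distributions on $\{u_1,u_2,\dots\}$. It gives $k$ and a finitely supported $P_0$ such that $\ell_n(P,Q,f)\le1/(3n)$ for all $n\ge k$ and all such $P$ near $P_0$.

Choose $i$ larger than every index in the support of $P_0$. Under $P_0$, the targets $f$ and $c_i$ produce the same data but differ at $u_i$. Both losses tend to $0$, so the learner rejects $u_i$ with probability $1-o(1)$.

Now put $P=(1-1/n)P_0+\delta_{u_i}/n$. With probability $(1-1/n)^n$ the sample misses $u_i$, and it then has law $P_0^n$. Hence $\ell_n(P,Q,f)\ge(1-o(1))/(en)$, a contradiction. ∎

### B.3 Lower bounds for halfspaces

Write $x=(x',x_d)$. The *lower halfspace* with parameter $\theta\in\mathbb R^d$ is $\{x:x_d<\theta\cdot(x',1)\}$.

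**Lemma B.3.** If $H_d=\bigcup_jD_j$, then some $D_j$ contains a copy of every family $\mathcal F$ as above that lower halfspaces cut from a finite subset of $\mathbb Q^d$ with no point on a boundary.

*Proof.* By Baire's theorem, the parameters of the lower halfspaces in some $D_j$ are dense in a ball with a rational center $\theta_0$. Given a configuration, add a point $x_0$ above all its boundaries. For rational $\eta>0$, the map
$$(x',x_d)\mapsto\bigl(x',\ \eta x_d+\theta_0\cdot(x',1)\bigr)$$
permutes $\mathbb Q^d$ and sends the halfspace $\theta$ to $\theta_0+\eta\theta$. For small $\eta$, all these parameters lie in the ball. Each can then be perturbed to a parameter of $D_j$ without changing any label. ∎

*Dimensions two and three.* Among the points $(j,j^2)$ with $j\in[N]$, the halfplane $x_2<2ix_1-i^2+1/2$ contains only the one with $j=i$. In higher dimensions, prepend zero coordinates. So the piece $D_j$ of Lemma B.3 has infinite star number, and $M_n(D_j)\ge0.03/\sqrt n$.

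*Dimension at least four.* Let $G$ be the set of pairs $(a,b)$ of binary strings with $|a|+|b|=r$. For $u,v\in\{0,1\}^r$, put
$$F_{u,v}=\{(a,b)\in G:a\text{ is a prefix of }u\text{ and }b\text{ is a prefix of }v\}.$$
Here $N=(r+1)2^r$ and $k=r+1$, and every point lies in $2^r$ sets.

Read $u$ and $v$ as integers. The strings extending $a$ form an integer interval $[a^-,a^+]$, and similarly for $b$. Send $(a,b)$ to $(5^{a^-},5^{-a^+},5^{b^-},5^{-b^+})$. Then $F_{u,v}$ is cut out by the lower halfspace
$$5^{-u}x_1+5^ux_2+5^{-v}x_3+5^vx_4<4.5,$$
because all four terms are at most 1 for a member, and some term is at least 5 for a nonmember.

Take independent uniform sets $F_{u,v},F_{u',v'}$ containing $(a,b)$. Let the longest common prefixes of $u,u'$ and of $v,v'$ have lengths $|a|+Z_1$ and $|b|+Z_2$. The two sets share exactly $1+Z_1+Z_2$ points. The variables $Z_1,Z_2$ are independent, and $\Pr[Z_i\ge s]\le2^{-s}$. For $\lambda=1/100$, therefore,
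$$\mathbb E\,e^{\lambda|F\cap F'|}\le\frac{e^\lambda}{(2-e^\lambda)^2}<1.04.$$

For $n\ge48$, choose the largest $r$ with $(r+1)4^r\le n$. Then $r\ge2$, the conditions of Lemma B.1 hold, and $n=\Theta(r4^r)$. Hence
$$M_n(D_j)\ge\frac{(r+1)2^r}{300n}=\Omega\Bigl(\sqrt{\frac{\log n}{n}}\Bigr).$$

In both cases the bound holds for some piece of every countable decomposition. Lemma 4.3 then excludes every faster rate, and the trivial decomposition gives the minimax bounds. With Appendix A.4, this proves Theorem 5.4. ∎

### B.4 Proof of Theorem 5.5

**The class.** For $j\ge2$, put $k_j=2^j$ and $s_j=\lceil j^{1/\alpha-1}\rceil$. By (F5), take a $k_j$-regular graph of girth greater than $4s_j$ on a vertex set $G_j$ of size $N_j$, with $\ln N_j=\Theta(j^{1/\alpha})$. Let $\mathcal F_j$ be its family of vertex neighborhoods. Each point lies in $k_j$ sets, and distinct sets share at most one point.

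A *node* of level $j$ is a sequence $v\in\mathcal F_2\times\dots\times\mathcal F_{j-1}$. The domain consists of the pairs $(v,u)$ with $v$ of level $j$ and $u\in G_j$. A sequence $\mathbf F\in\prod_j\mathcal F_j$ labels $(v,u)$ by 1 exactly when $v$ is a prefix of $\mathbf F$ and $u\in F_j$. These concepts form $C_\alpha$. It is closed, being a continuous image of a compact space.

**Upper bound.** Let $Y\subseteq G_j$ have $m\ge1$ points. For each vertex with at least two neighbors in $Y$, join two of those neighbors by an edge. The resulting graph on $Y$ is simple. A cycle of length $l$ in it gives a closed nonbacktracking walk of length $2l$ in the original graph, so its girth exceeds $2s_j$.

By (F5), and counting also the empty and singleton traces, $\mathcal F_j$ has at most $4m^{1+1/s_j}$ traces on $Y$. Since $m\le N_j$ and $1/s_j=O(\ln^{\alpha-1}N_j)$, this is at most $4m\exp(A\ln^\alpha m)$, for a constant $A$ independent of $j$.

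Now take $m$ points of the whole domain, and call a node occupied if it carries one of them. The labels given by $\mathbf F$ are determined by the deepest occupied node on its path, together with the trace at that node. If there is no such node, all labels are 0. Summing over occupied nodes, $C_\alpha$ has at most $1+4m\exp(A\ln^\alpha m)$ traces. In particular, its VC dimension is finite.

Given $\mu$ and $\epsilon\ge n^{-1/2}$, use (F2) to find $O(\epsilon^{-1}\log(2/\epsilon))$ points that meet every set $\{c\ne c'\}$ of mass above $\epsilon/48$. Group the concepts by their traces on these points. This shows that $C_\alpha$ is $(t,n)$-thin with $t=O(\ln^\alpha(en))$. Lemma 5.1 and Theorem 5.2 give loss $o(\rho_\alpha(n))$.

**Lower bound.** Consider any countable decomposition of $C_\alpha$. By Baire's theorem, the parameters of some piece $D$ are dense in a cylinder of $\prod_j\mathcal F_j$ that fixes at least $F_2$. So $D$ contains a copy of $\mathcal F_j$ for every large $j$, with $x_0$ at the root node.

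Drop the subscript $j$, and put $\lambda=\ln k/(2k)$ and $n=\lceil\lambda N^2/k\rceil$. Two random sets through a point coincide with probability $1/k$, and otherwise share only that point. Hence
$$\mathbb E\,e^{\lambda|F\cap F'|}\le k^{-1/2}+e^\lambda\to1.$$
The other conditions of Lemma B.1 hold for large $j$, because $N\ge(k-1)^2$. Thus $M_n(D)=\Omega(k/N)=\Omega(\sqrt{\ln k/n})$. Since $\ln n=O(j^{1/\alpha})$, this is $\Omega(\rho_\alpha(n))$ along an infinite sequence of $n$. Lemma 4.3 excludes every rate $o(\rho_\alpha)$. ∎

### B.5 Proof of Theorem 5.6

Suppose $\ell_n^{\rm tr}\le\frac16\sqrt{\ln n/n}$ eventually, for every fixed $P,f$. Apply Lemma 4.2, calling a class good if its star number is finite, and letting $E_k$ assert this bound for all $n\ge k$. We obtain $k,\gamma,P_0$ and a class $D$ of infinite star number.

For large $n$, put
$$N=\lceil n^{3/4}\rceil,\qquad p=\frac{\ln n}{8n},\qquad s=\lceil p^{-1/2}\rceil.$$
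Take a star of size $N$ in $D$. Its points lie outside the support of $P_0$, since members of $D$ disagree on them. Choose $I\in[N]$ uniformly, let $f=c_I$, and let
$$P_I=\bigl(1-(N-1)p\bigr)P_0+p\sum_{j\ne I}\delta_{u_j}.$$
Since $Np\to0$, each $P_I$ is within $\gamma$ of $P_0$, so the assumed bound applies.

Let $U$ be the set of indices whose points do not appear in $\mathbf x$. Given the labeled sample, $I$ is uniform on $U$. Given $I$, the size of $U$ has mean $(1+o(1))n^{5/8}$. Its variance is at most its mean, because the events of being unseen are negatively correlated. So $|U|\ge s$ with probability $1-o(1)$.

On this event, the adversary forms a set $A$ from $I$ and $s-1$ other uniformly chosen members of $U$. It submits a sequence, determined by $A$ alone, in which each $u_j$ with $j\in A$ appears at least $n/(2s)$ times. Given the learner's input and $A$, the index $I$ is uniform on $A$. The adversary does not use $\mathbf z$, so $\mathbb E\,\mathrm{rej}_{\mathbf z}=\mathbb E\,\mathrm{rej}_{P_I}$.

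Consider $j\in A$. Rejecting $u_j$ has expected cost $p(1-1/s)\ge1/(2s^2)$. Either label is wrong with probability at least $1/s$, so it too has expected cost at least $1/(2s^2)$. The loss averaged over $I$ is therefore at least
$$\frac{1-o(1)}{2s}=(1-o(1))\sqrt{\frac{\ln n}{32n}}.$$
Since $\sqrt{32}<6$, this is a contradiction. ∎

### B.6 Proof of Theorem 5.7

The intervals containing a given rational form a chain on each side of it, so they have star number at most 4. Hence the class is σ-star. It suffices to exclude the rate $1/n$, which also excludes regime 1.

Suppose a learner achieves this rate, and fix $Q$ with full support. For $i\ge0$, let $T_i$ be the Polish space of irrationals in $(i,i+1)$. The map $t\mapsto\mathbf 1_{(i,t)}$ is continuous on $T_i$. So
$$\Omega=\Bigl\{(P,\mathbf t)\in\Delta\times\prod_iT_i:\ P\bigl((i,t_i)\bigr)=0\text{ for all }i\Bigr\}$$
is closed, and hence Polish. Let $\ell_n^i(P,\mathbf t)$ be the loss for the target $\mathbf 1_{(i,t_i)}$. Each of these targets gives all-zero training labels.

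By Baire's theorem, there are a nonempty open $\Omega_0\subseteq\Omega$ and an integer $A\ge1$ such that $\ell_n^0\le A/n$ on $\Omega_0$ for all $n$. Put $K=3A$. A second application gives a nonempty open $\Omega_1\subseteq\Omega_0$ and a constant $B$ such that $\ell_n^i\le B/n$ on $\Omega_1$ for all $n$ and $1\le i\le K$.

Choose $(P_0,\mathbf t)\in\Omega_1$ with $P_0$ finitely supported. For $1\le i\le K$, obtain $\mathbf t^i$ by increasing $t_i$ to an irrational $t_i'$ so slightly that $(P_0,\mathbf t^i)\in\Omega_1$. Pick a rational $u_i\in(t_i,t_i')$. Let
$$P=\Bigl(1-\frac Kn\Bigr)P_0+\frac1n\sum_{i=1}^K\delta_{u_i},$$
and let $P^i$ be $P$ conditioned on avoiding $u_i$. For large $n$, the pairs $(P,\mathbf t)$, $(P^i,\mathbf t)$ and $(P^i,\mathbf t^i)$ all lie in $\Omega_1$.

Under $P^i$, the intervals $(i,t_i)$ and $(i,t_i')$ produce the same data but differ at $u_i$. So the learner classifies $u_i$ with probability at most $2B/(nQ(u_i))=o(1)$. A sample from $P$ misses $u_i$ with probability $1/e-o(1)$, and it is then a sample from $P^i$. Consequently
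$$n\,\ell_n^0(P,\mathbf t)\ge K/e-o(1)>A$$
for large $n$, a contradiction. ∎

### B.7 Proof of Theorem 5.8

**(a)** We use the density-ratio rule from GKKM's Appendix G. Let $w=Q/P$ on the support of $P$. Reject outside that support and wherever $w>\Lambda$, and elsewhere use the predictor of (F3). The loss is at most $P(w>\Lambda)+O(\Lambda d/n)$.

Since $\mathbb E_Pw\le1$, we have $\sqrt n\,P(w>\eta\sqrt n)\to0$ for each fixed $\eta>0$. Taking $\Lambda=\eta_n\sqrt n$ with $\eta_n\to0$ slowly enough gives loss $o(1/\sqrt n)$.

**(b)** Let $X$ be the tree of finite sequences of positive integers, and let $C$ consist of the indicators of its infinite paths. This class has VC dimension 1.

Put $N_0=1$, $N_j=k_1\cdots k_j$ and $q_j=2^{-j}/N_j$. Choose the integers $k_j\ge\max\{8,2^jN_{j-1}^3\}$ successively, so large that $R(k_j^2)\le q_j/192$. This is possible because $kR(k^2)\to0$.

Give each node in $[k_1]\times\dots\times[k_j]$ mass $q_j$ under $Q$ and mass $1/(4k_j^2)$ under $P$. The remaining mass of $P$ goes to the root. Let $\nu$ choose the coordinates of the path independently and uniformly from the sets $[k_j]$.

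Fix $j$ and $n=k_j^2$. Condition on the node $v$ of the path at depth $j-1$. The subtree rooted at any of its first $k_j$ children has $P$-mass at most
$$\frac1{4n}+\sum_{l>j}\frac{N_{l-1}}{4k_l}\le\frac1{2n}.$$
Let $U$ be the set of those children whose subtrees contain no training example. Then $\mathbb E|U|\ge k_j/2$, so $|U|\ge k_j/4\ge2$ with probability at least $1/3$.

Condition also on $\mathbf x$ and $\tilde{\mathbf x}$, and suppose this event holds. The next node of the path is uniform on the $k_j$ children, and all choices in $U$ give the same training labels. Consider the learner's decision at $u\in U$ when it sees those labels. Either label is wrong for at least one choice in $U$, so it costs at least $q_j/k_j$. Rejecting costs
$$\frac{|U|}{k_j}\cdot\frac1{4k_j^2}\ge\frac{q_j}{16k_j}.$$
Summing over $U$, the expected loss is at least $\frac13\cdot\frac{k_j}4\cdot\frac{q_j}{16k_j}=q_j/192\ge R(n)$. ∎
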